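# SQAOA with Its Standard Node Weights Needs Near-Linear Depth to Solve Worst-Case Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sub-Problem Quantum Alternating Operator Ansatz (SQAOA) is a variational quantum algorithm that solves correlation clustering by removing one cluster at a time. It reaches optimal solutions in the limit of infinite depth and comes close at depth one in small simulations. We determine, up to a logarithmic factor, how much depth an optimality guarantee requires. Suppose that the node weights of the ansatz are polynomially bounded integers fixed before the instance, like the standard choice $1,\dots,n$. We construct complete graphs with $\pm1$ costs on which SQAOA, up to a depth of order $n/\log n$, comes within $n^{3/2}$ agreements of the optimum with probability at most $e^{-\Omega(n)}/t$, where $t$ is the nucleus threshold. This holds for all parameter values and needs no complexity assumption. With the standard weights, depth $4n$ always suffices. Our proof also shows that finding a maximum cut of an unweighted graph requires, in the worst case, QAOA depth $\Omega(n/\log n)$ and $\Omega(n)$ quantum cut queries.

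## 1. Introduction

Variational quantum algorithms are designed for devices that can run only shallow circuits. Their optimality guarantees, however, usually hold only as the depth tends to infinity. To judge such a guarantee, one needs to know the smallest depth at which it remains true.

Naumann et al. (2025) introduce SQAOA for correlation clustering. It solves a sequence of max-cut sub-problems with the Quantum Approximate Optimization Algorithm (QAOA) (Farhi et al., 2014), adds a weighted single-qubit term to the phase-separation operator, and discards unlikely outcomes by nucleus sampling. Their Theorem 5.5 implies that every instance is solved for depth $p\to\infty$. Their experiments on up to ten nodes are nearly optimal already for $p=1$.

Lower bounds for this ansatz face several obstacles. On a complete graph, every light cone contains all qubits after one layer. The single-qubit term breaks the symmetries of the circuit. The parameters are trained per instance and can store part of the solution. Finally, earlier sub-problems can pass information to later ones through the nodes they remove.

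We address these obstacles with instances whose optimal clustering is hidden in a random orthogonal matrix. We show that:

- For integer node weights of absolute value at most $W$, fixed before the instance, there are complete $\pm1$ instances that require depth $\Omega(n/\log(nW))$. Below this depth, all parameters give probability at most $e^{-\Omega(n)}/t$ of coming within $n^{3/2}$ agreements of the optimum (Theorem 5.9).
- For the standard weights, this is optimal up to a factor $O(\log n)$ (Proposition 5.11).
- In the worst case, finding a maximum cut of a simple unweighted graph requires QAOA depth $\Omega(n/\log n)$, even with optimal angles, and $\Omega(n)$ quantum cut queries (Corollary 5.10).

## 2. Related Work

The guarantee of Naumann et al. (2025) adapts a Lie-algebraic argument of Morales et al. (2020) and gives no bound on the depth. We are not aware of a published depth lower bound for SQAOA.

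For QAOA, locality gives obstructions up to logarithmic depth on bounded-degree graphs (Bravyi et al., 2020; Farhi et al., 2020). On a cycle, exact optimality requires linear depth (Bravyi et al., 2020; Marwaha, 2026). This uses the large diameter and the spin-flip symmetry, both of which are absent here. For dense spin models, Basso et al. (2022) treat constant depth and Anshu & Metger (2023) doubly logarithmic depth. Herman et al. (2026) separate consecutive constant depths on oracle objectives, allowing instance-optimal angles. Onah & Michielsen (2025) reach a depth proportional to the square root of the number of qubits on weighted travelling salesperson instances, for a restricted family of cost angles. Like them, we bound a maximum over angles by an average. In contrast to these works, we reach near-linear depth on complete graphs with $\pm1$ costs and unrestricted angles.

Quantum cut queries are studied by Lee et al. (2021). Plevrakis et al. (2024) prove classical cut-query lower bounds for weighted max-cut, and Simchowitz et al. (2018) classical matrix-vector lower bounds for a planted problem. The closest quantum results are the near-linear matrix-vector lower bounds of Childs (2026) and Augustino et al. (2026). They concern continuous problems such as matrix inversion and use the low rank of the accumulated phases. We use instead that there are few such phases, which allows us to treat sign matrices.

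Our instances are a planted, bipartite form of the random orthogonal model (Marinari et al., 1994). The proof draws on the hybrid argument (Bennett et al., 1997), purified oracles (Ambainis, 2002; Zhandry, 2019), Occam's razor (Blumer et al., 1987), and the tracking of query algorithms by irreducible representations (Ambainis et al., 2011; Rosmanis, 2021).

## 3. Preliminaries

In this section, we fix notation and recall the problem and the ansatz. The standard facts (A1)–(A5) used in our proofs are stated in Appendix A.

**Notation** We write $X,Y,Z$ for the Pauli matrices, $|\pm\rangle$ for the eigenvectors of $X$, and $\langle M,B\rangle=\sum_eM_eB_e$ for the inner product of matrices. The Frobenius norm is $\|\cdot\|_F$. Hilbert spaces of algorithms are finite-dimensional. All lower bounds and their lemmata are stated for sufficiently large $n$ and $d$, after the constants have been fixed.

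**Correlation Clustering** An instance is a graph on $V=\{1,\dots,n\}$ with edge costs $c_{uv}\in\{\pm1\}$. An edge agrees with a partition of $V$ if it is positive and lies inside a cluster, or is negative and lies between clusters. Up to an additive constant, the number of agreements equals the total cost of the edges inside clusters. We call a clustering *near-optimal* if it has at most $n^{3/2}$ fewer agreements than an optimal one.

**Sub-Problem Quantum Alternating Operator Ansatz** Fix node weights $w\in\mathbb R^V$. The standard weights, used by Naumann et al. (2025), are $w_u=u$. There are $n-1$ sub-problems. If $V_0$ is the set of nodes assigned so far, the next sub-problem prepares

$$\prod_{j=1}^p\Big(e^{-i\beta_j\sum_uX_u}\,e^{-i\gamma_{1,j}\sum_{uv}c_{uv}Z_uZ_v}\,e^{-i\gamma_{2,j}\sum_uw_uZ_u}\Big)\,|+\rangle^{\otimes(V\setminus V_0)},\tag{1}$$

where the sums range over the subgraph induced by $V\setminus V_0$. The nodes measured as $0$ form a cluster. The nodes left after the last sub-problem form a final cluster. We let the $3p$ parameters depend on the instance, the sub-problem and all earlier outcomes.

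Nucleus sampling with threshold $t\in(0,1]$ conditions each outcome on a smallest set of probability at least $t$. It therefore raises the probability of any event in one sub-problem by a factor of at most $1/t$.

## 4. Hard Instances for the Ansatz

In this section, we first define a random sign matrix with a planted pair of vectors, and then embed it in a complete graph. We fix

$$h=10^{-4},\qquad s=10^{-3},\qquad r=\sqrt{1-s^2},\qquad K=10^{20}.$$

Let $d$ be the largest even integer with $18Kd\le n$, and let $m=Kd$.

**Planted Vectors** Let $x\in\{\pm1\}^d$ be uniform and $g\in\mathbb R^d$ an independent standard Gaussian. Let $\nu_0$ be the law of $y^0=(rx+sg)/\|rx+sg\|$. Given $y^0$, draw a unit vector $y$ from the Poisson kernel at $ry^0$, see (A3). We call the law of $y$ $\nu$. Thus, $y$ is a slightly noisy version of $x/\sqrt d$.

**Planted Matrix** Draw $y,z$ independently from $\nu$, and draw $Q$ uniformly from $\{Q\in O(d):Qz=y\}$. For $e=(u,v)\in\{1,\dots,m\}^2$, put

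$$\alpha_e=h\sqrt d\;Q_{\lceil u/K\rceil,\lceil v/K\rceil},\qquad\text{so that}\quad\sum_e\alpha_e^2=h^2m^2.\tag{2}$$

Given $Q$, let $B\in\{\pm1\}^{m\times m}$ have independent entries with means $\frac13\sin\alpha_e$.

For $a\in\{\pm1\}^m$, let $\bar a\in[-1,1]^d$ list the averages of $a$ over consecutive blocks of length $K$. We call $a$ *aligned* if $|\langle\bar a,y\rangle|\ge\sqrt d/100$. All singular values of $Q$ are equal, so the planted pair does not show in its spectrum. What distinguishes the pair is that both vectors are close to scaled sign vectors.

**Graph** The complete graph has $m$ *row nodes* and $m$ *column nodes*, together called *data nodes*. It further has two *anchor groups* of $8m$ nodes each, and fewer than $36K$ spare nodes. Row node $u$ and column node $v$ are joined with cost $B_{uv}$. Edges inside an anchor group, and edges between anchors and data nodes, have cost $+1$. All other edges have cost $-1$. The anchors force two large clusters, so that SQAOA cannot spread the work over many sub-problems.

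## 5. Evaluation

In this section, we first prove the lower bound and then show that it is nearly tight. The lemmata are proved in Appendix B.

**Theoretical Analysis** We use two models of computation. The first contains the circuits (1) and accesses $B$. The second accesses $Q$ directly. Unless stated otherwise, probabilities are over $y,z,Q,B$ and the measurement.

**Definition 5.1.** A *phase query* with $k\ge2$ branches is a unitary $\sum_{\omega=1}^ke^{i\langle M_\omega,B\rangle}P_\omega$, where the $M_\omega$ are real matrices and the $P_\omega$ are orthogonal projectors summing to $I$. A *phase algorithm* applies fixed unitaries and phase queries to a fixed state, and obtains an output in $\{\pm1\}^m$ by a fixed projective measurement. Its *size* is the sum of $\ln k$ over its queries.

**Definition 5.2.** A *$D$-evolution* is a family of maps $\psi_\tau$ from $O(d)$ to a Hilbert space, continuous in $\tau\in[0,T]$ with $T\le d^7$, such that:

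- $\psi_0$ is a constant unit vector.
- $[0,T]$ splits into finitely many intervals, on each of which $\dot\psi_\tau(Q)=-i(H+Q_{jk}H')\psi_\tau(Q)$ for fixed indices $j,k$ and fixed Hermitian $H,H'$ with $\|H'\|\le1$.
- Every $\psi_\tau$ is uniformly within $e^{-d}$ of a polynomial of degree at most $D$ in the entries of $Q$.

Its output in $\{\pm1\}^m$ is obtained by a fixed projective measurement of $\psi_T(Q)$.

The first two lemmata show that good clusterings reveal aligned vectors. Put $\Gamma=hK^2d^{3/2}/3=10^6m^{3/2}/3$.

**Lemma 5.3.** *With probability at least $1/2$, both of the following hold.*

1. *Some $a,b\in\{\pm1\}^m$ satisfy $a^\top Bb\ge0.998\,\Gamma$ and $|\sum_ua_u|,|\sum_vb_v|\le m^{2/3}$.*
2. *Whenever $a,b\in\{\pm1\}^m$ satisfy $a^\top Bb\ge0.995\,\Gamma$, the vector $a$ is aligned.*

The *row vector* of a node set is $+1$ on the row nodes in the set and $-1$ on the other row nodes.

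**Lemma 5.4.** *On the event of Lemma 5.3, every near-optimal clustering has two distinct clusters that together miss at most $10\sqrt n$ nodes and whose row vectors are both aligned.*

A single layer of (1) can have very high degree in $B$. The next lemma removes this degree by coherently estimating the accumulated phase and subtracting it.

**Lemma 5.5.** *For every $\delta'>0$, there is an $\varepsilon>0$ with the following property. If a phase algorithm of size at most $\varepsilon m^2$ outputs an aligned vector with probability $P$, then some $\delta'd^2$-evolution does so with probability at least $P-e^{-d}$.*

The last two lemmata show that low-degree evolutions fail. Conditioning on $Qz=y$ amplifies certain components of the state. A component whose squared norm is amplified by $e^{\delta d}$ must be atypical with respect to both $y$ and $z$, and Lemma 5.6 makes its expected weight exponentially smaller than $e^{-\delta d}$.

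**Lemma 5.6.** *Let $\delta>0$ be a sufficiently small constant and $\vartheta=s^2\delta^{5/4}$. Let $\lambda$ be an irreducible representation of $O(d)$ with $\dim\lambda\le e^{\delta^4d^2}$. For unit vectors $y$, let $\Pi_y$ be orthogonal projectors with $\Pi_{gy}=\lambda(g)\Pi_y\lambda(g)^{-1}$ for all $g\in O(d)$ and $\operatorname{tr}\Pi_y\le e^{-(\delta-\delta^2)d}\dim\lambda$. Then*

$$\|\mathbb E_{y\sim\nu}\Pi_y\|^2\le e^{-(\delta+\vartheta/2)d}.$$

**Lemma 5.7.** *For a sufficiently small constant $\delta>0$ and $\vartheta=s^2\delta^{5/4}$, every $\delta^5d^2$-evolution outputs an aligned vector with probability at most $e^{-\vartheta d/4}$.*

**Theorem 5.8.** *There is an $\varepsilon>0$ such that every phase algorithm of size at most $\varepsilon m^2$ outputs an aligned vector with probability at most $e^{-\varepsilon d}$.*

*Proof.* Take $\delta$ from Lemma 5.7 and apply Lemma 5.5 with $\delta'=\delta^5$. The probability is at most $e^{-\vartheta d/4}+e^{-d}$. Decrease $\varepsilon$ if necessary. $\square$

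**Theorem 5.9.** *There is a constant $\kappa>0$ such that the following holds for all sufficiently large $n$. Let $W\ge1$ and let $w\in\mathbb Z^V$ satisfy $|w_u|\le W$ for all $u$. Then there is a complete graph on $V$ with $\pm1$ costs such that, for every depth*

$$p\le\frac{\kappa n}{\ln(nW)},$$

*all parameters and every $t\in(0,1]$, SQAOA returns a near-optimal clustering with probability at most $e^{-\kappa n}/t$.*

*Proof.* Layers with zero parameters do nothing, so we take the largest permitted $p$. Fix $V_0$ with $|V_0|\le10\sqrt n$ and a parameter vector $\theta\in\mathbb R^{3p}$. Given $y$ and $B$, let $P(V_0,\theta)$ be the probability that the nodes measured as $0$ in (1) have an aligned row vector.

Each layer depends on $B$ through one phase query, whose branches are the computational basis states. The circuit is thus a phase algorithm of size at most $pn\ln2$, which is at most $\varepsilon m^2$ for small $\kappa$. By Theorem 5.8, $\mathbb E\,P(V_0,\theta)\le e^{-\varepsilon d}$.

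The three Hamiltonians in (1) have integer spectra, each with at most $3n^2W$ distinct values. Hence $P(V_0,\cdot)$ is the squared norm of a vector-valued trigonometric polynomial with at most $(3n^2W)^{3p}\le e^{9\kappa n}$ frequencies. By the Cauchy–Schwarz inequality and Parseval's identity, its maximum is at most $e^{9\kappa n}$ times its mean over $[0,2\pi]^{3p}$. Since $d\ge n/(19K)$, we obtain for small $\kappa$

$$\mathbb E\sum_{|V_0|\le10\sqrt n}\max_\theta P(V_0,\theta)\le n^{11\sqrt n}\,e^{9\kappa n-\varepsilon d}\le e^{-2\kappa n}.$$

By Markov's inequality, the sum is at most $3e^{-2\kappa n}$ for some outcome in the event of Lemma 5.3. Fix this outcome and its graph.

Suppose SQAOA returns a near-optimal clustering. Of the two clusters in Lemma 5.4, consider the one formed first. It consists of the nodes measured as $0$ in a sub-problem with $|V_0|\le10\sqrt n$, and its row vector is aligned. Given any history, a sub-problem has such an outcome with probability at most $3e^{-2\kappa n}/t$. Summing over the $n-1$ sub-problems proves the claim. $\square$

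The proof bounds every single execution of a circuit. It therefore also covers nuclei estimated from shots, and adaptive training: with $k$ shots in total, some chain of measured outcomes forms a near-optimal clustering with probability at most $ke^{-\kappa n}$.

For the next statement, a quantum cut query is the map $|S\rangle|k\rangle\mapsto|S\rangle|k+\operatorname{cut}(S)\bmod n^2\rangle$ for $S\subseteq V$.

**Corollary 5.10.** *There is a constant $\kappa>0$ such that, for all sufficiently large $n$:*

1. *On some simple unweighted graph with $n$ nodes, max-cut QAOA of depth at most $\kappa n/\ln n$ measures a maximum cut with probability at most $e^{-\kappa n}$, for all angles.*
2. *Every quantum algorithm that accesses its input only through at most $\kappa n$ cut queries finds a maximum cut with probability at most $e^{-\kappa n}$ on some such graph.*

*Proof.* By (A1) and a union bound, there are fixed signs $B'_{uv}$ with $|\sum_{u<v}B'_{uv}a_ua_v|\le m^{3/2}$ for all $a\in\{\pm1\}^m$. Join row node $u$ and column node $v$ if $B_{uv}=-1$. Join two row nodes, or two column nodes, if $B'_{uv}=-1$. Leave all other nodes isolated. Up to a constant, the cut with signs $a,b$ on the data nodes has size

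$$\tfrac14a^\top Bb-\tfrac18\Big(\sum_ua_u+\sum_vb_v\Big)^2,$$

with an error of at most $m^{3/2}/2$. On the event of Lemma 5.3, every maximum cut therefore satisfies $a^\top Bb\ge0.998\,\Gamma-4m^{3/2}-2m^{4/3}\ge0.995\,\Gamma$, so $a$ is aligned.

Cut sizes are integers and are affine in $B$. The first claim now follows as in Theorem 5.9 with $V_0=\emptyset$. In the Fourier basis of the answer register, a cut query is a fixed unitary times a phase query with $2^nn^2$ branches. The second claim thus follows from Theorem 5.8 by averaging over the event of Lemma 5.3. $\square$

**Tightness** The following upper bound is a routine application of quantum signal processing. We include it to calibrate Theorem 5.9.

**Proposition 5.11.** *For $w_u=u$ and every instance, there are parameters with which SQAOA of depth $4n$ returns an optimal clustering with certainty.*

*Proof.* It suffices to prepare an arbitrary basis state in each sub-problem. Set all $\gamma_{1,j}=0$ and $\gamma_{2,j}=-\pi/(2n+1)$. In each layer, qubit $u$ then receives $e^{i\theta_uZ}$ with $\theta_u=\pi u/(2n+1)$.

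Choose $f_u=e^{\pm i\pi/4}$ according to the desired bit of $u$. Put $f_0=1$, $f_{-u}=\overline{f_u}$ and

$$F(\theta)=\sum_{u=-n}^nf_u\left(\frac{\sin((2n+1)(\theta-\theta_u))}{(2n+1)\sin(\theta-\theta_u)}\right)^2.$$

These Fejér kernels are non-negative and sum to one. Hence $|F|\le1$ and $F(\theta_u)=f_u$. The frequencies of $F$ are even and at most $4n$ in absolute value, and its coefficients are real because $F(-\theta)=\overline{F(\theta)}$.

By (A5) and normalization, there is a sequence $U(\theta)$ of length $4n$ with $U(\theta_u)|0\rangle=(|0\rangle\pm i|1\rangle)/\sqrt2$. Adding $\pi/4$ to $\phi_0$ turns this state into $|\pm\rangle$, up to a phase. Conjugation by the Hadamard gate gives a sequence of the form (1) that maps $|+\rangle$ to the desired bit. Its one extra $X$-rotation acts first, on $|+\rangle$, and can be dropped. $\square$

Some restriction on the weights is necessary in Theorem 5.9. If the $w_u$ are rationally independent, Kronecker's theorem lets $\gamma_2w$ approximate any vector in $\{\pm\pi/4\}^V$ modulo $2\pi$. With $\gamma_1=0$ and $\beta=\pi/4$, one layer then approximates any basis state, by storing it in the digits of $\gamma_2$.

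## 6. Conclusion

With the standard weights and any nucleus threshold $t\ge e^{-o(n)}$, the worst-case depth at which SQAOA solves correlation clustering lies between $\Omega(n/\log n)$ and $4n$. The lower bound holds on complete graphs, for optimally trained parameters and without complexity assumptions. Its constants are extremely small, so it says nothing about the instance sizes simulated so far. It also does not cover classical post-processing that reads the instance.

Two questions remain. The first is to close the logarithmic gap, which enters our proof only through the maximization over parameters. The second concerns approximation. A loss of $n^{3/2}$ agreements is a vanishing fraction of the optimum on a complete graph, and we do not know whether other instances force a constant-factor loss at polynomial depth.

## Impact Statement

This article proves limits of a quantum clustering algorithm. We foresee no specific societal consequences.

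## A. Standard Facts

**(A1) Tail bounds.** A sum of independent variables $\xi_j$ with $|\xi_j|\le b_j$ deviates from its mean by at least $u$ in a given direction with probability at most $\exp(-u^2/(2\sum b_j^2))$ (Hoeffding). For independent non-negative variables, a downward deviation by $u$ has probability at most $\exp(-u^2/(2\sum\mathbb E\xi_j^2))$ (Maurer, 2003).

**(A2) Concentration** (Meckes, 2019, Theorem 5.17). Under the uniform measure on either component of $O(d)$, a function that is $L$-Lipschitz in the Frobenius norm exceeds its mean by $uL$ with probability at most $e^{-(d-2)u^2/24}$.

**(A3) Spherical harmonics** (Axler et al., 2001). For a unit vector $y^0$, the Poisson kernel at $ry^0$ is the distribution with density $(1-r^2)/\|y-ry^0\|^d$ relative to the uniform distribution on the sphere. Under it, a spherical harmonic $\chi$ of degree $k$ has mean $r^k\chi(y^0)$. For an orthonormal basis of the harmonics of degree less than $k$, the sum $\sum_\chi\chi(y)^2$ equals the number of basis elements, which is at most $\binom{d+k}k$.

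**(A4) Representations** (Goodman & Wallach, 2009; Proctor, 1994). Every irreducible representation $\lambda$ of $O(d)$ can be written in real orthogonal matrices, and its restriction to $O(d-1)$ is multiplicity-free. Let $\deg\lambda$ be the least $k$ such that $\lambda$ occurs in $(\mathbb C^d)^{\otimes k}$. The representations of degree at most $k$ are indexed by partitions of size at most $k$, so there are at most $(k+1)e^{3\sqrt k}$ of them.

The functions $f_{\lambda,A}(Q)=\operatorname{tr}(A^\top\lambda(Q))$ have squared norm $\|A\|_F^2/\dim\lambda$ under Haar measure, and are orthogonal for different $\lambda$. Those with $\deg\lambda\le k$ span the polynomials of degree at most $k$ on $O(d)$.

**(A5) Quantum signal processing** (Gilyén et al., 2019, Theorems 3 and 5 of the arXiv version, with $x=\cos\theta$). Let $k$ be even and let $F(\theta)=\sum_{|j|\le k/2}F_je^{2ij\theta}$ have real coefficients and satisfy $|F|\le1$. Then there are $\phi_0,\dots,\phi_k$ such that $U(\theta)=e^{i\phi_0Z}\prod_{j=1}^k(e^{i\theta X}e^{i\phi_jZ})$ satisfies, for $\theta\in[0,\pi]$,

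$$\operatorname{Re}\langle0|U(\theta)|0\rangle=\operatorname{Re}F(\theta),\qquad\operatorname{Im}\langle1|U(\theta)|0\rangle=\operatorname{Im}F(\theta).$$

## B. Additional Proofs

*Proof of Lemma 5.3.* We first show that, with probability $1-o(1)$,

$$\left|\frac{a^\top Bb}\Gamma-\frac{\bar a^\top Q\bar b}d\right|\le0.001\qquad\text{for all }a,b\in\{\pm1\}^m.\tag{3}$$

Given $Q$, the mean of $a^\top Bb$ is $\frac{K^2}3\bar a^\top\sin(h\sqrt dQ)\bar b$, with the sine taken entrywise. By (A1), all $4^m$ deviations are at most $2m^{3/2}=6\cdot10^{-6}\,\Gamma$, except with probability $2\cdot4^me^{-2m}$.

For $a',b'\in\{\pm1\}^d$, let $f(Q)=a'^\top\big(\sin(h\sqrt dQ)-h\sqrt dQ\big)b'$. As $|1-\cos u|\le|u|$, this function is $h^2d^{3/2}$-Lipschitz on the ball $\|Q\|_F\le\sqrt d$. It is odd and $d$ is even, so it has mean zero on both components of $O(d)$. For a Haar-random $Q_0$, (A2) gives $|f(Q_0)|\le7h^2d^{3/2}$ for all $4^d$ pairs, with probability $1-o(1)$.

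We can generate $Q$ by multiplying $Q_0$ on the left by the reflection that takes $Q_0z$ to $y$. Indeed, the law of this product is invariant under right multiplication by the stabilizer of $z$. Then $\|Q-Q_0\|_F\le2$, so $|f(Q)|\le9h^2d^{3/2}$. By bilinearity, this extends to $a',b'\in[-1,1]^d$. The left side of (3) is thus at most $9h+6\cdot10^{-6}$.

For the first claim, let $x,x'$ be the sign vectors that generate $y,z$. By the law of large numbers and (A3), $\mathbb E\|y-x/\sqrt d\|^2\to2-2r^2=2s^2$. With probability at least $0.98$, both $\|y-x/\sqrt d\|$ and $\|z-x'/\sqrt d\|$ are therefore at most $0.02$. Then $\|x-Qx'\|\le0.04\sqrt d$, so $x^\top Qx'\ge0.999d$. Repeat each coordinate of $x$ and $x'$ $K$ times to obtain $a$ and $b$, and apply (3). The bounds on the coordinate sums hold with probability $1-o(1)$ by Chebyshev's inequality.

For the second claim, note that $Q-yz^\top$ is a uniformly random isometry from $z^\perp$ to $y^\perp$. For fixed $a',b'\in\{\pm1\}^d$, the value $a'^\top(Q-yz^\top)b'$ is distributed as a number in $[0,d]$ times one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. This coordinate has density at most $\sqrt d\,(1-u^2)^{(d-4)/2}$ at $u$, so it exceeds $0.98$ with probability at most $\sqrt d\,5^{4-d}$. By a union bound and bilinearity, $\bar a^\top(Q-yz^\top)\bar b\le0.98d$ for all $a,b$, with probability $1-o(1)$.

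If now $a^\top Bb\ge0.995\,\Gamma$, then (3) gives $\langle\bar a,y\rangle\langle z,\bar b\rangle\ge0.014d$. As $|\langle z,\bar b\rangle|\le\sqrt d$, the vector $a$ is aligned. $\square$

*Proof of Lemma 5.4.* Let $n_0=2m$, and let $L=4n_0$ be the size of an anchor group. The *value* of a clustering is the total cost of the edges inside clusters, ignoring spare nodes. Call a clustering of the other nodes *regular* if it has two clusters, each containing one anchor group. The value of a near-optimal clustering is at most $\Delta=n^{3/2}+36Kn$ below that of any regular clustering.

Let cluster $C$ contain $\ell_C$ and $\ell'_C$ nodes of the two anchor groups and $x_C$ data nodes. The edges that meet anchors contribute $A-L$ to the value, where

$$A=\sum_C\Big(\tfrac12(\ell_C-\ell'_C)^2+x_C(\ell_C+\ell'_C)\Big).$$

Regular clusterings have $A=L^2+n_0L=20n_0^2$. Let $C_1$ maximize $\ell_C$ and let $C_2$ maximize $\ell'_C$. Then

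$$\sum_C\tfrac12(\ell_C-\ell'_C)^2\le\tfrac L2(\ell_{C_1}+\ell'_{C_2})-\sum_C\ell_C\ell'_C.$$

If $C_1=C_2$, the right side is at most $L^2/2$, so $A\le L^2/2+2n_0L=16n_0^2$. Edges between data nodes recover less than $n_0^2$ of this loss, which contradicts near-optimality.

Hence $C_1\ne C_2$. Put $k=2L-\ell_{C_1}-\ell'_{C_2}$, and let $k'$ count the data nodes outside $C_1\cup C_2$. Each of $C_1,C_2$ contains at most $L+k$ anchors, and every other cluster at most $k$. Therefore,

$$A\le L^2-\tfrac L2k+(n_0-k')L+n_0k=20n_0^2-n_0k-4n_0k'.$$

For $C\in\{C_1,C_2\}$, consider the regular clustering that separates the data nodes of $C$ from all other data nodes. It changes the status of at most $n_0k'$ edges between data nodes. Its value thus exceeds that of the given clustering by at least $n_0(k+k')$. It follows that $k+k'\le\Delta/n_0=9\sqrt n+O(1)$, so $C_1\cup C_2$ misses at most $10\sqrt n$ nodes.

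It also follows that this regular clustering is within $\Delta$ of the best regular one. Up to a constant, a regular clustering with signs $a,b$ on the data nodes has value $\frac12a^\top Bb-\frac14(\sum_ua_u)^2-\frac14(\sum_vb_v)^2$. By the first claim of Lemma 5.3, the signs of $C$ satisfy $a^\top Bb\ge0.998\,\Gamma-m^{4/3}-2\Delta\ge0.995\,\Gamma$. The second claim shows that $a$ is aligned. $\square$

*Proof of Lemma 5.5.* Put $N=m^2$ and $S=2\varepsilon N$, with $\varepsilon$ small.

*Step 1: Purification.* Give every entry $e$ an independent uniform label in $\{0,1,2\}$ and a qubit. Qubits with label $0$ are *signal qubits* and start in $R_e|+\rangle$, where $R_e=e^{i\alpha_eY_e/2}$. The others are *reference qubits* and start in $|+\rangle$. Replace $B_e$ by $Z_e$ in every query. We have

$$R_e^{-1}Z_eR_e=\cos\alpha_e\,Z_e+\sin\alpha_e\,X_e.\tag{4}$$

Averaged over the labels, the values of the $Z_e$ are therefore independent with means $\frac13\sin\alpha_e$, and the output distribution is unchanged. Let $R$ be the product of the $R_e$ over all signal qubits.

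Split every query into the $N$ gates $\sum_\omega P_\omega\otimes e^{iM_{\omega,e}Z_e}$. Together with the fixed unitaries, this gives gates $G_1,\dots,G_J$ with $J\le(N+1)^2$. The state after $j$ gates is

$$\Psi_j=\sum_\pi v_\pi\otimes e^{i\sum_eM_{\pi,e}Z_e}R\,|+\rangle^{\otimes N}.\tag{5}$$

Here, $\pi$ ranges over at most $e^{\varepsilon N}$ sequences of branches, $\|v_\pi\|\le1$, and $M_\pi$ is the phase matrix accumulated so far. Neither $v_\pi$ nor $M_\pi$ depends on $Q$ or on the labels. The set $\mathcal M$ of all these matrices, over all $j$, has size at most $(J+1)e^{\varepsilon N}\le e^S$.

*Step 2: Estimating the phase.* Let $|\xi\rangle$ denote the product eigenbasis of the reference qubits, using $X$ for label $1$ and $-Y$ for label $2$, with eigenvalues $\xi_e=\pm1$. Let $\mathbb P_M$ be the law of $\xi$ in the state $\bigotimes_ee^{iM_eZ_e}|+\rangle$. Under it, $\xi_e$ has mean $\cos2M_e$ for label $1$ and $\sin2M_e$ for label $2$. Define

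$$\operatorname{sc}_\xi(M)=\sum_{e\text{ with label }1}\xi_e\cos2M_e+\sum_{e\text{ with label }2}\xi_e\sin2M_e,\qquad\Delta(M,M')=\sum_e\sin^2(M_e-M'_e).$$

For random labels and $\xi\sim\mathbb P_M$, the difference $\operatorname{sc}_\xi(M)-\operatorname{sc}_\xi(M')$ is a sum of independent terms, one for each entry. Term $e$ has mean $\frac23\sin^2(M_e-M'_e)$ and absolute value at most $2|\sin(M_e-M'_e)|$. By (A1), the difference is at most $\Delta(M,M')/3$ with probability at most $e^{-\Delta(M,M')/72}$.

Call $\xi$ *bad for $M$* if some $M'\in\mathcal M$ has $\Delta(M,M')>720S$ and $\operatorname{sc}_\xi(M')\ge\operatorname{sc}_\xi(M)-4$. This has probability at most $e^{-9S}$. We sum over $M$ and apply Markov's inequality. All labelings except a fraction $e^{-2S}\le e^{-d}$ then satisfy

$$\mathbb P_M(\xi\text{ is bad for }M)\le e^{-6S}\qquad\text{for all }M\in\mathcal M.\tag{6}$$

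Fix such a labeling for which the output is aligned with probability at least $P-e^{-d}$.

*Step 3: Subtracting the estimate.* For $j\ge1$, modify $\xi$ by setting to $+1$ the coordinate of the reference qubit on which $G_j$ acts, if there is one. Let $M^j(\xi)\in\mathcal M$ maximize the score of the modified string, with ties broken by a fixed order. The modification changes every score by at most $2$. Hence $\Delta(M,M^j(\xi))\le720S$ whenever $\xi$ is not bad for $M\in\mathcal M$. Put $M^0(\xi)=0$ and

$$C_j=\sum_\xi|\xi\rangle\langle\xi|\otimes\prod_{e\text{ signal}}e^{-iM^j_e(\xi)Z_e}.$$

By the modification, $C_j$ commutes with $G_j$.

Consider the following circuit. For $j=1,\dots,J$, apply $C_jC_{j-1}^{-1}$ one signal qubit at a time, and then apply $G_j$. The state after $G_j$ is $C_j\Psi_j$. There are $O(d^6)$ gates. Each gate $G$ is independent of $Q$ and acts on at most one signal qubit $e$.

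Multiply all states of this circuit by $R^{-1}$. The initial state becomes constant, and $G$ becomes $R_e^{-1}GR_e$, or stays $G$ if it acts on no signal qubit. By (2), this consists of at most three intervals as in Definition 5.2, of total length at most $\sqrt d+1$. The total time is at most $d^7$. The output distribution is unchanged, since $R^{-1}C_J$ acts only on the added qubits.

*Step 4: Bounding the degree.* Between two gates, the state is $R^{-1}C\Psi_j$, where $C$ uses either $M^j_e(\xi)$ or $M^{j+1}_e(\xi)$ for each signal qubit. Expand this state over $\pi$ as in (5), and over $\xi$. By (6), the terms with $\xi$ bad for $M_\pi$ have total norm at most $e^{-3S}$ for each $\pi$. In every other term, (4) shows that the signal qubits are in the state

$$\Omega(\alpha)=\bigotimes_{e\text{ signal}}\Big(\cos\varphi_e\,|+\rangle+i\sin\varphi_e\,\big(\sin\alpha_e\,|+\rangle+\cos\alpha_e\,|-\rangle\big)\Big).$$

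The residual phases $\varphi_e$ do not depend on $Q$ and satisfy $\sum_e\sin^2\varphi_e\le1440S=2880\,\varepsilon N$. This includes the case $j=0$, in which $M_\pi=M^0(\xi)=0$.

For complex $\zeta$ with $|\zeta|=2$, factor $e$ of $\Omega(\zeta\alpha)$ has norm at most $1+|\sin\varphi_e|\,e^{x_e}$, where $x_e=2|\alpha_e|$. By (2), $\sum_ex_e^2\le4N$. Let $b=\frac14\ln(1/\varepsilon)\ge1$. The logarithm of this norm is at most $e^b|\sin\varphi_e|$ if $x_e\le b$, and at most $1+x_e\le2x_e^2/b$ otherwise. The Cauchy–Schwarz inequality gives

$$\|\Omega(\zeta\alpha)\|\le e^{\eta N},\qquad\eta=54\,\varepsilon^{1/4}+\frac{32}{\ln(1/\varepsilon)}.$$

The coefficient of $\zeta^k$ in $\Omega(\zeta\alpha)$ is a polynomial of degree at most $k$ in $Q$. By Cauchy's estimate, its norm is at most $2^{-k}e^{\eta N}$. Truncating at degree $D_0=\lceil2(\eta N+3S)\rceil$ thus causes an error of at most $e^{-3S}$, uniformly on $O(d)$. Terms with different $\xi$ are orthogonal. Summing over $\pi$, the state is within $2e^{-2S}$ of a polynomial of degree $D_0$.

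During a gate, this state is multiplied by a constant unitary and at most two rotations, whose angles are linear in $Q$ and at most $\sqrt d$ in absolute value. Their Taylor polynomials of degree $d$ have error at most $e^{-2d}$. At all times, the state is therefore within $e^{-d}$ of a polynomial of degree $D_0+2d$. Since $N=K^2d^2$ and $\eta\to0$ as $\varepsilon\to0$, this degree is at most $\delta'd^2$ for small $\varepsilon$. $\square$

*Proof of Lemma 5.6.* Write $\overline{\operatorname{tr}}=\operatorname{tr}/\dim\lambda$ and $q=\lceil\delta^2d\rceil$. Constants in $O(\cdot)$ do not depend on $\delta$. Let $\Phi(y)$ be the mean of $\Pi$ under the Poisson kernel at $ry$. Then $0\le\Phi\le I$, $\Phi$ has the same equivariance as $\Pi$, and $\mathbb E_\nu\Pi=\mathbb E_{\nu_0}\Phi$.

*Step 1: The effect of the noise.* Let $b_0=\overline{\operatorname{tr}}\,\Pi_y$. By Schur's lemma, $\Pi_y$ has mean $b_0I$ for uniform $y$. Expand $\Pi_y=\sum_\chi\chi(y)A_\chi$ in real orthonormal spherical harmonics. The $A_\chi$ are Hermitian, and $\sum_\chi\overline{\operatorname{tr}}A_\chi^2=b_0$.

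Let $k=\lceil\delta^{5/4}d\rceil$, so that $\binom{d+k}k\le e^{\delta d/2}$. Let $y,y'$ be independent and uniform. Using (A3) and $\operatorname{tr}(\Pi_y\Pi_{y'})\ge0$, we get

$$\sum_{\deg\chi<k}\overline{\operatorname{tr}}A_\chi^2=\mathbb E\Big[\sum_{\deg\chi<k}\chi(y)\chi(y')\;\overline{\operatorname{tr}}(\Pi_y\Pi_{y'})\Big]\le e^{\delta d/2}b_0^2.$$

The number $b_1=\overline{\operatorname{tr}}\,\Phi(y)^2$ does not depend on $y$ and equals $\sum_\chi r^{2\deg\chi}\,\overline{\operatorname{tr}}A_\chi^2$. As $r^{2k}\le e^{-\vartheta d}$,

$$b_1\le e^{\delta d/2}b_0^2+e^{-\vartheta d}b_0\le2e^{-(\delta+\vartheta-\delta^2)d}.\tag{7}$$

*Step 2: Comparison on small subspaces.* Let $E\subseteq\mathbb R^d$ be a subspace of dimension $q$. Let $f$ be a $[0,1]$-valued function on the sphere that is invariant under all orthogonal maps fixing $E$ pointwise. We claim that

$$\mathbb E_{\nu_0}f\le e^{O(\delta^{3/2})d}\;\mathbb E_{\rm unif}f+e^{-2\delta d}.\tag{8}$$

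For $u\in\mathbb R^d$ with components $u_E$ and $u_\perp$, put $\rho=\|u_\perp\|/\sqrt d$ and $v=u_E/\rho$. Then $f(u/\|u\|)$ is a function of $v$. If $u$ is standard Gaussian, its direction is uniform, and $\rho\in[1/2,1]$ with probability at least $1/2$. In this case, $v$ has density at least

$$\tfrac12\,2^{-q}(2\pi)^{-q/2}e^{-\|v\|^2/2}.\tag{9}$$

Now let $u=rx+sg$. For every fixed $a$, we have $\mathbb Ee^{\langle u,a\rangle}\le e^{\|a\|^2/2}$. Averaging this over a Gaussian $a\in E$ with covariance $I/2$ gives $\mathbb Ee^{\|u_E\|^2/4}\le2^{q/2}$. Consider the three bounds

$$\|u_E\|^2\le12\delta d,\qquad\|u\|^2\ge(1-4\sqrt\delta)d,\qquad\|u\|\le2\sqrt d.$$

They fail with probabilities at most $2^{q/2}e^{-3\delta d}$, $e^{-8\delta d/3}$ and $e^{-d}$, respectively. For the second, we use (A1) and $\mathbb Eu_j^4\le3$. The third fails only if $\|g\|>\sqrt d/s$. Hence, except with probability $e^{-2\delta d}$, we have $1-5\sqrt\delta\le\rho\le2$ and $\|v\|^2\le16\delta d$.

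Given $x$ and $g_\perp$, which determine $\rho$, the density of $v$ is $\rho^q(2\pi s^2)^{-q/2}\exp(-\|\rho v-rx_E\|^2/(2s^2))$. Completing the square shows that

$$-\frac{\|\rho v-rx_E\|^2}{2s^2}\le-\langle\rho v-rx_E,v\rangle+\frac{s^2}2\|v\|^2.$$

We insert the bounds on $\rho$ and use $\mathbb E_xe^{r\langle x,v\rangle}\le e^{r^2\|v\|^2/2}$. Restricted to the event $1-5\sqrt\delta\le\rho\le2$, the density of $v$ is then at most

$$(2/s)^q(2\pi)^{-q/2}e^{-(1/2-5\sqrt\delta)\|v\|^2}.$$

For $\|v\|^2\le16\delta d$, its ratio to (9) is at most $2(4/s)^qe^{80\delta^{3/2}d}$. This proves (8).

*Step 3: Passing to the operator norm.* Draw $y_1,\dots,y_q$ independently from $\nu_0$. Put $T_0=I$ and $T_j=\Phi(y_j)T_{j-1}$. Given $y_1,\dots,y_{j-1}$ with $T_{j-1}\ne0$, we have

$$\|T_j\|_F^2=\|T_{j-1}\|_F^2\,f(y_j),\qquad f(y)=\frac{\operatorname{tr}\big(\Phi(y)^2T_{j-1}T_{j-1}^\dagger\big)}{\|T_{j-1}\|_F^2}\in[0,1].$$

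The matrix $T_{j-1}$ commutes with $\lambda(g)$ whenever $g$ fixes $y_1,\dots,y_{j-1}$. Thus (8) applies to $f$, for any $E$ containing these vectors. By Schur's lemma, $\mathbb E_{\rm unif}f=b_1$. With (7), we obtain

$$\mathbb E_{\nu_0}f\le b_2:=e^{-(\delta+\vartheta-O(\delta^{3/2}))d}.$$

Since $\mathbb E_{\nu_0}\Phi$ is Hermitian and $\mathbb ET_q=(\mathbb E_{\nu_0}\Phi)^q$,

$$\|\mathbb E_{\nu_0}\Phi\|^{2q}=\|\mathbb ET_q\|^2\le\mathbb E\|T_q\|_F^2\le b_2^q\dim\lambda.$$

Finally, $(\dim\lambda)^{1/q}\le e^{\delta^2d}$, and $\delta^{3/2}=o(\vartheta)$ as $\delta\to0$. Taking $q$-th roots proves the lemma. $\square$

*Proof of Lemma 5.7.* Put $D=\lfloor\delta^5d^2\rfloor$ and $\Lambda=e^{\delta d}$. By (A4), each of $O(d)$ and $O(d-1)$ has at most $e^{\delta^2d}$ irreducible representations of degree at most $D+2$. Restriction to $O(d-1)$ does not increase the degree. If $\deg\lambda\le D$, then $\dim\lambda\le\binom{d^2+D}D\le e^{\delta^4d^2}$.

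For functions on $O(d)$, let $\|\cdot\|$ be the $L^2$ norm under Haar measure, and let $\|\cdot\|_{y,z}$ be the $L^2$ norm under the uniform measure on $\{Q:Qz=y\}$. Operators on functions act coordinatewise on vector-valued functions.

*Step 1: Levels.* Fix $y$ and $z$. The stabilizer of $y$ is a copy of $O(d-1)$. Let $P^y_\mu$ project the space of $\lambda$ onto its irreducible subrepresentation $\mu$ under this stabilizer. The *component* $(\lambda,\mu,\mu')$ consists of all $f_{\lambda,A}$ with $A=P^y_\mu AP^z_{\mu'}$. These functions have type $\mu$ under left translation by the stabilizer of $y$, and type $\mu'$ under right translation by the stabilizer of $z$. The components decompose $L^2(O(d))$ orthogonally. Define the *level* of a component as

$$\frac{\dim\lambda}{\max(\dim\mu,\dim\mu')}.$$

For $l\in\{0,1,2\}$, let $\mathcal K_l$ project onto the components with $\deg\lambda\le D+l$ and level at most $d^{2l}\Lambda$.

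Multiplication by an entry $Q_{jk}$ maps $(\lambda,\mu,\mu')$ into components $(\lambda_1,\mu_1,\mu'_1)$ that occur in $\lambda\otimes\mathbb C^d$, $\mu\otimes\mathbb C^d$ and $\mu'\otimes\mathbb C^d$, respectively. As $\mathbb C^d$ is self-dual, these relations are symmetric, so each dimension changes by a factor of at most $d$. Hence, for $l\in\{0,1\}$,

$$Q_{jk}\operatorname{ran}\mathcal K_l\subseteq\operatorname{ran}\mathcal K_{l+1}.\tag{10}$$

*Step 2: The cost of conditioning.* Write the matrices with $Qz=y$ as $Q_0g$, where $Q_0$ is fixed and $g$ stabilizes $z$. For $f_{\lambda,A}$ in the component $(\lambda,\mu,\mu')$, we have $f_{\lambda,A}(Q_0g)=\operatorname{tr}(A'^\top\lambda(g))$, where $A'=\lambda(Q_0)^\top A=P^z_\mu A'P^z_{\mu'}$.

This vanishes if $\mu\ne\mu'$. Otherwise, its mean square is $\|A\|_F^2/\dim\mu$ by Schur orthogonality, which is the level times $\|f_{\lambda,A}\|^2$. The range of $\mathcal K_2$ has at most $e^{3\delta^2d}$ components. The Cauchy–Schwarz inequality therefore gives

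$$\|f\|_{y,z}^2\le\Xi\,\|f\|^2\quad\text{for }f\in\operatorname{ran}\mathcal K_2,\qquad\Xi=d^4e^{(\delta+3\delta^2)d}.\tag{11}$$

*Step 3: High levels carry little weight.* For $\deg\lambda\le D$, let $\Pi_y$ be the sum of all $P^y_\mu$ with $\dim\mu<\dim\lambda/\Lambda$. These projectors satisfy the assumptions of Lemma 5.6. The projection onto levels above $\Lambda$ is $A\mapsto\Pi_yA\Pi_z$. For independent $y,z\sim\nu$,

$$\mathbb E\|\Pi_yA\Pi_z\|_F^2=\operatorname{tr}\big(A^\dagger(\mathbb E_\nu\Pi)A(\mathbb E_\nu\Pi)\big)\le e^{-(\delta+\vartheta/2)d}\|A\|_F^2.$$

The function $\psi_\tau$ does not depend on $y$ or $z$. It has norm one, and its part of degree above $D$ has norm at most $e^{-d}$. Thus

$$\mathbb E_{y,z}\|(I-\mathcal K_0)\psi_\tau\|^2\le2e^{-(\delta+\vartheta/2)d}.\tag{12}$$

*Step 4: The hybrid argument.* Let $\omega_\tau=\psi_\tau-\mathcal K_1\psi_\tau$. Constants have level one, so $\omega_0=0$. The operators $H$ and $H'$ commute with $\mathcal K_1$. On each interval, and for every $Q$,

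$$\dot\omega_\tau=-i(H+Q_{jk}H')\,\omega_\tau-iH'\,[Q_{jk},\mathcal K_1]\,\psi_\tau.$$

The first term preserves the norm of $\omega_\tau(Q)$ for each $Q$. Therefore

$$\|\omega_T\|_{y,z}\le\int_0^T\big\|[Q_{jk},\mathcal K_1]\psi_\tau\big\|_{y,z}\,d\tau,$$

where $j,k$ depend on $\tau$. By (10), the commutator vanishes on $\operatorname{ran}\mathcal K_0$ and maps into $\operatorname{ran}\mathcal K_2$. Its operator norm under Haar measure is at most $2$. By (11), the integrand is thus at most $2\sqrt\Xi\,\|(I-\mathcal K_0)\psi_\tau\|$. With (12) and $T\le d^7$, we obtain

$$\mathbb E_{y,z}\|\omega_T\|_{y,z}^2\le8d^{18}e^{(3\delta^2-\vartheta/2)d}.$$

*Step 5: The output.* Let $F_y$ project onto the outcomes that are aligned with $y$. The law $\nu$ is invariant under sign changes of coordinates. By (A1), a fixed vector is therefore aligned with probability at most $2e^{-d/20000}$. Hence $\mathbb E_y\|F_y\psi_T\|^2\le2e^{-d/20000}$.

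As $F_y$ commutes with $\mathcal K_1$, we have $F_y\psi_T=F_y\omega_T+\mathcal K_1F_y\psi_T$. By (11), the probability of an aligned output is

$$\mathbb E_{y,z}\|F_y\psi_T\|_{y,z}^2\le16d^{18}e^{(3\delta^2-\vartheta/2)d}+4\,\Xi\,e^{-d/20000}.$$

For small $\delta$, this is at most $e^{-\vartheta d/4}$. $\square$
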